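# A Sharp Reinforcement Threshold for the Unimodality of Rectangular Event Probabilities With Respect To Sample Size in Pólya Urns

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose *X* counts the colors seen in *n* draws from an urn which starts with *t* balls and gains *c* > 0 balls of the drawn color after each draw. We show that if *c* ≤ *t*, the probability that *X* meets arbitrary fixed interval constraints on its components is a unimodal function of *n*, whatever the number of colors and the initial composition. For three or more colors this threshold is sharp. At any fixed ratio *c*/*t* > 1, the probability can fall and rise again by any prescribed factor in every urn with sufficiently many colors, and suitable urns with *m* colors produce at least *m* − 1 peaks. With two colors, unimodality holds for every *c* > 0. We give consequences for truncated negative binomial sums, optimal sample sizes, and Dirichlet distributions.

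**Keywords:** Dirichlet-multinomial distribution; interval constraints; multiple hypergeometric distribution; Pólya urn; unimodality.

## 1. Introduction and preliminaries

For an integer $m\ge2$, let $s_1,\dots,s_m$ be positive numbers with total $t$. An urn initially holds $s_j$ balls of color $j$. After each draw the ball is returned together with $c$ more of its color (Eggenberger and Pólya, 1923). Let $X=(X_1,\dots,X_m)$ count the colors in the first $n$ draws. For integer $s_j$, the choice $c=-1$ gives the multiple hypergeometric distribution, and $c=0$ gives the multinomial.

We are concerned with $c>0$, where neither $c$ nor the $s_j$ need be integers. Put $\alpha_j=s_j/c$ and $A=t/c$. Let
$$w_\alpha(x)=\alpha(\alpha+1)\cdots(\alpha+x-1)/x!$$
be the coefficient of $z^x$ in $(1-z)^{-\alpha}$, with $w_\alpha(x)=0$ for $x<0$. Then
$$P[X=x]=\prod_{j=1}^m w_{\alpha_j}(x_j)\Big/w_A(n)\qquad\text{for }x_1+\cdots+x_m=n.$$

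Given integer quotas $0\le l_j\le u_j$, where $u_j=\infty$ is allowed, call $R=\prod_j\{l_j,\dots,u_j\}$ a *rectangle*. We hold $R$ fixed and write $P_n$ for the probability of $[X\in R]$ after $n$ draws.

Levin (2023) proved that when $c=-1$ and $l_j+u_j=s_j$ for all $j$, the sequence $P_n$ is non-decreasing up to $t/2$ and non-increasing afterwards. We ask whether this single-peaked shape survives when a draw makes its own color more likely instead of less likely. The answer depends on how $c$ compares with $t$.

<u>Theorem 1</u>. *Suppose $0<c\le t$. For any number of colors, any initial composition, any rectangle, and any sample sizes $n<n'<n''$,*
$$P_{n'}\ \ge\ \min\{P_n,P_{n''}\}.\tag{1}$$
*When $m=2$, the inequality holds for every $c>0$.*

We call a sequence satisfying (1) *unimodal*. We say it has *at least $k$ peaks* if there are $2k$ increasing values of $n$ at which $P_{n+1}-P_n$ is alternately positive and negative, starting with positive. The *share* of color $j$ is $s_j/t$.

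<u>Theorem 2</u>. *Fix a ratio $c/t>1$.*

*(a) For each $K>1$ there is an $\varepsilon>0$, depending only on $c/t$ and $K$, such that every urn having two colors of share less than $\varepsilon$ admits a rectangle and sample sizes $n<n'<n''$ with*
$$0<KP_{n'}<\min\{P_n,P_{n''}\}.$$

*(b) For each integer $k\ge1$ there is an $\varepsilon>0$, depending only on $c/t$ and $k$, such that every urn with $m\ge k+2$ colors, $k$ of which have a common share less than $\varepsilon$, admits a rectangle for which $P_n$ has at least $k+1$ peaks.*

Thus for each $m\ge3$, **inequality (1) holds for all initial compositions with total $t$ and all rectangles if and only if $c\le t$.** The second smallest share is at most $1/(m-1)$, so part (a) applies to every urn with enough colors. The transition is therefore abrupt. There are no valleys at $c=t$, and there are arbitrarily deep ones at any larger ratio.

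One might expect (1) to hold always, since small samples miss the lower quotas and large samples overshoot the upper ones. A small example shows otherwise. Start with 3 red balls, 1 white and 5 blue, take $c=100$, and bet on seeing at most one red and at least one white. For $n=1,2,3,4$ the chances of winning are
$$\tfrac19\approx0.11111,\quad \tfrac{117}{981}\approx0.11927,\quad \tfrac{24390}{205029}\approx0.11896,\quad \tfrac{7545963}{63353961}\approx0.11911 .$$

We know of no earlier treatment of this question for $c>0$. Without reinforcement it is settled by log-concavity. Liggett (1997) showed that if $f(x)/\binom sx$ and $g(x)/\binom{s'}x$ are log-concave without internal zeros, then so is $(f*g)(x)/\binom{s+s'}x$. For $c=-1$ this makes $P_n$ log-concave for every rectangle, and Levin's ordering follows by symmetry. Walkup (1976) gives the corresponding fact for $c=0$. Levin and Learned-Miller (2023) prove log-concavity of multinomial rectangle probabilities in the cell probabilities, with $n$ fixed.

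For $c>0$, log-concavity in $n$ already fails for the event $[X_1=0]$, where $P_{n+1}/P_n=1-\alpha_1/(n+A)$ is increasing. If $c\le\min_j s_j$, the factors $w_{\alpha_j}$ are still log-concave, and a monotonicity argument of the kind introduced by Efron (1965) applies. The substance of Theorem 1 is the range $\min_j s_j<c\le t$, in which some or all of the factors are strictly log-convex.

Our proof borrows two ideas. The first is Levin's (2023) decomposition of $P_{n+1}-P_n$ into contributions from the faces of the rectangle, combined with induction on $m$. The second is to require log-concavity only to the left of the mode, which comes from Yamazato's (1978) work on self-decomposable laws.[1]

Theorem 1 and two corollaries are proved in Section 2, and Theorem 2 in Section 3. Section 4 gives some applications.

> [1] With upper quotas only, and in the limit of many colors of vanishing weight, the convolution $N$ of Section 2 has generating function $\exp(\sum_x\theta_xz^x/x)$ with $\theta_x$ non-increasing. Up to normalization these are discrete self-decomposable laws, whose unimodality is due to Steutel and van Harn (1979).

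## 2. Proof of Theorem 1

Let $f_j(x)=w_{\alpha_j}(x)I[l_j\le x\le u_j]$. Let $N=f_1*\cdots*f_m$, and let $N_{-j}$ be the same convolution with $f_j$ omitted. Then $P_n=N(n)/w_A(n)$, a representation of the type used by Levin (1981, 1983). Since $(n+1)w_A(n+1)=(n+A)w_A(n)$, the quantity
$$\Phi(n):=(n+1)N(n+1)-(n+A)N(n)=(n+A)\,w_A(n)\,(P_{n+1}-P_n)\tag{2}$$
has the sign of $P_{n+1}-P_n$.

<u>Lemma 1</u>. *Put $a_j=l_jw_{\alpha_j}(l_j)$ and $b_j=(u_j+\alpha_j)w_{\alpha_j}(u_j)$. For $n\ge0$,*
$$\Phi(n)=\sum_{j=1}^m\big\{a_jN_{-j}(n-l_j+1)-b_jN_{-j}(n-u_j)\big\},\tag{3}$$
*where the term in $b_j$ is omitted if $u_j=\infty$.*

<u>Proof</u>. The expression $(x+1)f_j(x+1)-(x+\alpha_j)f_j(x)$ equals $a_j$ at $x=l_j-1$, equals $-b_j$ at $x=u_j$, and vanishes elsewhere. So the generating function $F_j$ of $f_j$ satisfies
$$(1-z)F_j'-\alpha_jF_j=a_jz^{l_j-1}-b_jz^{u_j}.$$
Multiply by $\prod_{i\ne j}F_i$ and sum over $j$. The left side becomes $(1-z)F'-AF$ with $F=\prod_jF_j$. Comparing coefficients of $z^n$ gives (3). □

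The positive terms in (3) account for draws that enter $R$, and the negative terms for draws that leave it.

For the rest of this section we take every $u_j$ finite. This loses nothing in (1), because an infinite $u_j$ may be replaced by $\max\{l_j,n''\}$. The support of $N$ is then $\{L,\dots,U\}$, where $L=\sum l_j$ and $U=\sum u_j$. On this support define
$$h(n)=A+\frac{\Phi(n)}{N(n)}=1+(n+1)\left\{\frac{N(n+1)}{N(n)}-1\right\}.\tag{4}$$
Thus $P_{n+1}>P_n$ exactly when $h(n)>A$, while $N(n+1)>N(n)$ exactly when $h(n)>1$.

We cannot use (1) itself as an inductive hypothesis, because deleting a color may push $A$ below 1. The following statement holds for all $A$. We write $\vee$ for the maximum.

<u>Lemma 2</u>. *For any $m\ge1$, any positive $\alpha_1,\dots,\alpha_m$, and any finite quotas, $h(n)\vee1$ is non-increasing on $\{L,\dots,U\}$.*

<u>Proof</u>. By (4), whenever the conclusion holds we also have that
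$$\frac{N(n+1)}{N(n)}\vee1=1+\frac{(h(n)\vee1)-1}{n+1}\quad\text{is non-increasing on the support of }N.\tag{5}$$

We use induction on $m$. For $m=1$ we have $h(n)=\alpha_1$ for $l_1\le n<u_1$ and $h(u_1)=-u_1$, so the lemma holds. Let $m\ge2$, and assume the lemma for each $N_{-j}$. For a given $r\ge1$, put
$$\Delta_j(x)=N_{-j}(x+1)-rN_{-j}(x).$$
Applying (5) to $N_{-j}$, and noting that $\Delta_j$ vanishes to the right of the support of $N_{-j}$, we obtain:
$$\text{if }N_{-j}(x)>0\text{ and }\Delta_j(x)\le0,\text{ then }\Delta_j(x')\le0\text{ for all }x'\ge x.\tag{6}$$
In particular (6) applies whenever $\Delta_j(x)<0$, since that forces $N_{-j}(x)>0$. We will also use the identities
$$N(n+1)-rN(n)=\sum_{y=l_j}^{u_j}f_j(y)\,\Delta_j(n-y)\qquad\text{for each }j,\tag{7}$$
$$\Phi(n+1)-r\Phi(n)=\sum_{j=1}^m\big\{a_j\Delta_j(n-l_j+1)-b_j\Delta_j(n-u_j)\big\}.\tag{8}$$
The first holds because $N=f_j*N_{-j}$, and the second follows from (3).

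<u>Claim 1</u>. *If $0<N(n)\le N(n+1)$, then $h(n+1)\le h(n)$.*

<u>Proof of claim</u>. Take $r=N(n+1)/N(n)$ and fix $j$. By (7), a combination with strictly positive weights of the values $\Delta_j(x)$, over the window $n-u_j\le x\le n-l_j$, is zero.

If $\Delta_j(n-u_j)$ were negative, (6) would make every other value in the window non-positive, and the combination would be negative. Hence $\Delta_j(n-u_j)\ge0$.

Because $N(n)>0$, the window contains points with $N_{-j}(x)>0$. At all its other points $\Delta_j(x)\ge0$. The combination is zero, so some point of the window has both $N_{-j}(x)>0$ and $\Delta_j(x)\le0$. By (6),
$$\Delta_j(x)\le0\qquad\text{for all }x\ge n-l_j.\tag{9}$$

Each summand in (8) is therefore non-positive, so $\Phi(n+1)\le r\Phi(n)$. Dividing by $N(n+1)=rN(n)$ proves the claim. □

<u>Claim 2</u>. *If $N(n+1)<N(n)$, then $N(n+2)\le N(n+1)$.*

<u>Proof of claim</u>. Suppose instead that $N(n)>N(n+1)<N(n+2)$. Take $r=1$ and fix $j$. By the first inequality and (7), $\Delta_j(x)<0$ for some $x\le n-l_j$. So $\Delta_j(n-l_j+1)\le0$ by (6).

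If $\Delta_j(n-u_j)$ were negative, then (6), together with (7) at $n+1$, would give $N(n+2)\le N(n+1)$. Hence $\Delta_j(n-u_j)\ge0$.

Now (8) gives $\Phi(n+1)\le\Phi(n)$. But by (2),
$$\Phi(n+1)-\Phi(n)=(n+2)\{N(n+2)-N(n+1)\}+(n+A)\{N(n)-N(n+1)\}>0,$$
a contradiction. □

To finish the induction, let $L\le n<U$. If $h(n)\ge1$, Claim 1 gives $h(n+1)\le h(n)$. If $h(n)<1$, Claim 2 gives $h(n+1)\le1$. In both cases $h(n+1)\vee1\le h(n)\vee1$, which proves Lemma 2. □

Now suppose $c\le t$, that is, $A\ge1$. Let $n^*$ be the least $n\in\{L,\dots,U\}$ with $h(n)\le A$. It exists because $h(U)=-U$. The sequence $P_n$ vanishes for $n<L$ and increases strictly on $\{L,\dots,n^*\}$. For $n^*\le n\le U$, Lemma 2 gives
$$h(n)\le h(n^*)\vee1\le A .$$
So $P_n$ is non-increasing from $n^*$ onward, and (1) follows. The last inequality is the only place where $c\le t$ is used.

It remains to treat $m=2$ with $A<1$. Here (3) reads
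$$\Phi(n)=a_1f_2(n-l_1+1)+a_2f_1(n-l_2+1)-b_1f_2(n-u_1)-b_2f_1(n-u_2).$$
Label the colors so that $u_1+l_2\le u_2+l_1$. For $n<u_1+l_2$ the last two terms vanish, so $\Phi(n)\ge0$.

For $n\ge u_1+l_2$ the second term vanishes. Since $\alpha_2<1$, the sequence $f_2$ is non-increasing from $l_2$ onward, so $f_2(n-l_1+1)\le f_2(n-u_1)$. Also $xw_{\alpha_1}(x)$ increases with $x\ge0$, so $a_1\le(u_1+1)w_{\alpha_1}(u_1+1)=b_1$. Hence $\Phi(n)\le0$. Inequality (1) follows, and Theorem 1 is proved. □

Levin (2023) restates his theorem in terms of sums of truncated binomial variables. Here the negative binomial takes that role. For $0<p<1$, write $Y\sim NB(\alpha,p)$ if $P[Y=x]=(1-p)^\alpha w_\alpha(x)p^x$.

<u>Corollary 1</u>. *Let $W=W_1+\cdots+W_m$, where the $W_j$ are independent and $W_j$ is $NB(\alpha_j,p)$ conditioned on a finite interval. The shapes $\alpha_j>0$ are arbitrary and $p$ is common. Then $P[W=n]$ is unimodal in $n$. So is the likelihood ratio $P[W=n]/P[Y=n]$, for any $Y\sim NB(\gamma,p)$ with $\gamma\ge1$.*

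<u>Proof</u>. The probability $P[W=n]$ is proportional to $p^nN(n)$. By (5), once $N(n+1)/N(n)\le1/p$ holds, it continues to hold on the support. The likelihood ratio is proportional to $N(n)/w_\gamma(n)$, whose successive ratios are $(n+h(n))/(n+\gamma)$. By Lemma 2, once $h(n)\le\gamma$ holds, it too continues to hold. □

<u>Corollary 2</u>. *If $0<c\le t$ and the quotas are finite, the smallest sample size $n^*$ that maximizes $P_n$ is non-decreasing in each $l_j$ and each $u_j$.*

<u>Proof</u>. Let $L\le n<n^*$ and take $r=N(n+1)/N(n)$, so that $r>(n+A)/(n+1)\ge1$. By (9), $\Delta_j(n-l_j)\le0$. Also $\Delta_j(n-u_j-1)\ge0$. Otherwise it would remain negative with $r$ replaced by some $r'\in[1,r)$, and (6) and (7) would give $N(n+1)\le r'N(n)$.

Raising $l_j$ by one (when $l_j<u_j$), or raising $u_j$ by one, replaces $N(x)$ respectively by
$$\tilde N(x)=N(x)-w_{\alpha_j}(l_j)N_{-j}(x-l_j)\quad\text{or}\quad \tilde N(x)=N(x)+w_{\alpha_j}(u_j+1)N_{-j}(x-u_j-1).$$
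In both cases $\tilde N(n+1)\ge r\tilde N(n)$. So the new probability at $n$ is either zero or strictly less than its value at $n+1$. It is also zero below $L$. Hence no sample size less than $n^*$ maximizes it. □

## 3. Proof of Theorem 2

Throughout this section $A<1$ is fixed. Put $H(n)=\sum_{i=0}^{n-1}1/(A+i)$, so that $H(n)\sim\log n$ and $\partial w_A(n)/\partial A=w_A(n)H(n)$. We use the identity $w_\alpha*w_\beta=w_{\alpha+\beta}$, and the estimate $w_\alpha(n)\sim n^{\alpha-1}/\Gamma(\alpha)$, which is uniform for $\alpha$ in compact subsets of $(0,\infty)$.

<u>Proof of (a)</u>. Let colors 1 and 2 be the rare ones. For an integer $d\ge2$, consider the event $[X_1=d,\ X_2\ge1]$. Its probability is
$$P_n=w_{\alpha_1}(d)\,\frac{w_{A-\alpha_1}(n-d)-w_{A-\alpha_1-\alpha_2}(n-d)}{w_A(n)},$$
which depends on the urn only through $A$, $\alpha_1$ and $\alpha_2$. For fixed $n>d$, as $(\alpha_1,\alpha_2)\to(0,0)$,
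$$\frac{d\,P_n}{\alpha_1\alpha_2}\ \longrightarrow\ Q_d(n):=\frac{w_A(n-d)H(n-d)}{w_A(n)}>0 .$$
As $d\to\infty$,
$$Q_d(d+1)=\frac1{w_A(d+1)}\sim\Gamma(A)\,d^{1-A}\qquad\text{and}\qquad Q_d(2d)\sim2^{1-A}\log d .$$
Since $A<1$, we can fix $d$ with $Q_d(d+1)>KQ_d(2d)$. For this $d$ we have $Q_d(n)\sim\log n$ as $n\to\infty$, so we can fix $n''>2d$ with $Q_d(n'')>KQ_d(2d)$. Both strict inequalities carry over to $P_{d+1}$, $P_{2d}$ and $P_{n''}$ once $\alpha_1$ and $\alpha_2$ are small enough in terms of $A$ and $K$. □

<u>Proof of (b)</u>. Let $\alpha_1=\cdots=\alpha_k=\eta$, where we may assume $k\eta\le A/3$. At least two colors remain. Let color $k+1$ be the lightest of them, and put
$$\beta=\alpha_{k+1},\qquad\gamma=A-k\eta-\beta,\qquad\delta=(1-A)/2,\qquad V=\lceil\eta^{-1/(\beta+\delta)}\rceil .$$
Then $\gamma\ge A/3$ and $\delta\le\beta+\delta\le\frac12$. Consequently $1\le\eta V^{\beta+\delta}\le2$. Moreover, as $\eta\to0$ we have $V\to\infty$ and $\eta\log V\to0$, uniformly in $\beta$. Below, $\eta$ is small enough in terms of $A$ and $k$, and $C$ denotes positive constants depending only on $A$ and $k$.

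Impose $X_i\le iV$ for $i=1,\dots,k$ and $X_{k+1}\ge1$, leaving the other colors free. By (3),
$$\Phi(n)=\beta N_{-(k+1)}(n)-\sum_{i=1}^kb_iN_{-i}(n-iV).\tag{10}$$
We estimate the three ingredients of (10).

First, $b_i=\eta\prod_{x=1}^{iV}(1+\eta/x)$, so
$$V^{-\beta-\delta}\le b_i\le CV^{-\beta-\delta}.$$

Second, for $i\le k$ we have $f_i(0)=1$ and $f_i\le w_\eta$, so $w_\gamma\le N_{-(k+1)}\le w_{A-\beta}$. Since $A-\beta-1=-\beta-2\delta$ and $V^{k\eta}\to1$, it follows that
$$C^{-1}V^{-\beta-2\delta}\le N_{-(k+1)}(n)\le CV^{-\beta-2\delta}\qquad\text{for }V\le n\le(k+1)V .$$

Third, for $i\le k$ we have $N_{-i}(x)=0$ when $x\le0$, and $N_{-i}(1)=\beta$. Also
$$N_{-i}(x)\le(f_{k+1}*w_{A-\beta})(x)=w_A(x)-w_{A-\beta}(x)\le\beta\,w_A(x)H(x),$$
because $w_{A-\beta}(x)/w_A(x)=\prod_{y=0}^{x-1}\{1-\beta/(A+y)\}\ge1-\beta H(x)$. Thus $N_{-i}(x)\le C\beta V^{-2\delta}\log V$ for $V\le x\le kV$.

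At $n=qV$ with $1\le q\le k+1$, only the terms with $i<q$ survive in (10). Hence
$$\Phi(qV)/\beta\ \ge\ C^{-1}V^{-\beta-2\delta}-CV^{-\beta-3\delta}\log V\ >\ 0 .$$
At $n=qV+1$ with $1\le q\le k$, keeping only the term $i=q$ of the sum gives
$$\Phi(qV+1)/\beta\ \le\ CV^{-\beta-2\delta}-V^{-\beta-\delta}\ <\ 0 .$$
By (2), we have found $2k+1$ increments of $P_n$ with alternating signs, beginning and ending with a positive one.

Finally, give the colors $k+1,\dots,m$ the upper quota $(k+1)V+1$. This leaves $P_n$ unchanged for $n\le(k+1)V+1$ and makes it zero for large $n$. There is therefore a later negative increment, and $P_n$ has at least $k+1$ peaks. □

## 4. Discussion

The Pólya distribution is the predictive distribution of multinomial frequencies under a Dirichlet prior with parameters $\alpha_1,\dots,\alpha_m$, so $P_n$ is the predictive probability that a sample of size $n$ meets given quotas. The condition $A\ge1$ covers the Jeffreys prior $\alpha_j=\frac12$. It covers the prior $\alpha_j=1/m$, which lies exactly on the threshold. It also covers every Dirichlet posterior based on at least one observation. In all these cases the sample sizes that achieve a required probability form an interval, and for finite quotas the first $n\ge L$ with $P_{n+1}\le P_n$ is a global optimum. Theorem 2 shows that both conclusions can fail for priors of total mass less than one.

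Theorem 1 also has a continuous form. Let $Z$ be Dirichlet with $m\ge2$ and $A\ge1$, and let $B=\prod_j[p_j,q_j]$ with $0\le p_j<q_j<\infty$. Then *$P[xZ\in B]$ is a unimodal function of $x>0$.* To see this, recall that $X/n$ converges in distribution to $Z$ (see, e.g., Janson, 2020). Take $R$ to be the integer points of $\lambda B$ and $n=\lfloor\lambda x\rfloor$. Each $Z_j$ has a density, so $P_n\to P[xZ\in B]$ as $\lambda\to\infty$, and (1) passes to the limit.

The squared coordinates of a uniform point on the unit sphere in $\mathbb R^m$ are Dirichlet with every $\alpha_j=\frac12$, and they are independent of the signs of the coordinates. Here $A=m/2$. Hence *in every dimension $m\ge2$, the fraction of a sphere centered at the origin that lies in a fixed axis-parallel box in the non-negative orthant is a unimodal function of the radius.*

Our threshold concerns all initial compositions at once. For a particular urn with $c>t$, at least three colors, and no sufficiently rare color, Theorems 1 and 2 do not decide whether (1) holds for every rectangle.
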